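\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\lkappa}{\underline{\kappa}}
\renewcommand{\phi}{\varphi}

\title{Honest empirical Bayes prediction intervals in sparse Gaussian regression with an arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse Gaussian regression with known error variance, the empirical Bayes prediction intervals of Martin and Tang attain the nominal coverage and the oracle size when the posterior identifies the true model. We ask how short an interval can be at such a parameter if it must also be honest, that is, valid at every sparse parameter given the design and the new covariate. For every design, we find the length needed to guard against $s$ overlooked variables, up to a factor that depends only on the error levels. One interval, honest over all $s$-sparse vectors, attains this length wherever selection is consistent. The key step shows that the second moment method is tight, within a factor of two in signal strength, for testing zero against any set of Gaussian means. We then optimize over designs with columns of norm at most $n^{1/2}$. If $p \geq n^2$, $s \geq 2$, and the new covariate is standard Gaussian, then honest intervals of oracle size require $s\log p = o(n^{2/3})$. A replicated design attains this threshold under a beta-min condition, whereas the threshold for iid Gaussian designs is $s \log p = o(n^{1/2})$.
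\end{abstract}

\section{Introduction}
\label{S:intro}

Suppose that we observe
\begin{equation}
\label{eq:reg}
y = X\beta + \sigma z, \qquad z \sim \nm_n(0,I),
\end{equation}
where $X$ is a given $n \times p$ matrix, $\sigma>0$ is known, and $\beta$ is sparse. We want an interval for an independent response $\tilde y \sim \nm(\tilde x^\top\beta,\sigma^2)$ at a given $\tilde x \in \RR^p$.

\citet{mt} derive such an interval from the empirical prior of \citet{mmw}. Their Corollary~4 says that it has the nominal coverage and the size of an oracle's interval, provided that the posterior concentrates on the true set of variables. That proviso rests on a beta-min condition, which a user cannot verify, and conclusions that rely on consistent selection are typically not uniform in $\beta$ \citep{lp}. What one would like is an interval that is valid at all sparse $\beta$, and that keeps the oracle size when the signal does happen to be strong. This paper determines when that is possible, and how much length must be added when it is not.

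Earlier work answers questions of this kind in two settings. For convex parameter sets, the length of adaptive confidence intervals is governed by a two-point modulus of continuity \citep{low,cailow}; see \citet{akk} for regression with a fixed design. Sparse sets are not convex, and two-point bounds can miss the right order by a power of the sparsity. For sparse regression with a Gaussian random design, \citet{caiguo} study adaptation for sparse and for dense $\tilde x$. Recently, \citet{xh} allowed a general $\tilde x$, with bounds that match up to logarithms in the ultra-sparse regime and in certain other cases. These results average over a well-conditioned random $X$, so they do not say what can be done with the design in hand. Conformal intervals \citep{lei} need no sparsity, but their coverage is an average over $\tilde x$.

Our first contribution is an answer that holds for every $X$ and $\tilde x$, with no logarithmic loss. For a set $S$ of linearly independent columns, we define a modulus $\omega_S(s)$. It measures the prediction bias that $s$ further variables can cause while the likelihood ratio keeps a bounded second moment. Theorem~\ref{thm:main} shows that the shortest half-length at a parameter supported on $S$, among intervals that remain valid with $s$ further variables, has order
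\[ \sigma(1+v_S)^{1/2} + \omega_S(s), \]
where $v_S$ is the leverage of $\tilde x$. A checked version of the empirical Bayes interval is valid at all $s$-sparse vectors and attains this length wherever selection is consistent. Second moments are a familiar source of lower bounds. The new point, Theorem~\ref{thm:test}, is that in a Gaussian shift model they always give matching upper bounds as well.

Our second contribution is the best that any design can do. Let $\tilde x$ be standard Gaussian, $p \geq n^2$, and $s \geq 2$. We show that $\omega_S(s) \gtrsim \sigma (s\log p)^{3/4} n^{-1/2}$, with high probability, for every design with columns of norm at most $n^{1/2}$. When $s\log p=o(n)$, a design with about $s \log p$ distinct rows, each replicated, attains this order. Hence the threshold for honest prediction of oracle size at strong signals is $s \log p = o(n^{2/3})$. For an iid Gaussian design it is only $s\log p = o(n^{1/2})$.

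Section~\ref{S:review} gives the background and Section~\ref{S:method} constructs the interval. Its optimality, the size of the modulus, and the choice of design are treated in Section~\ref{S:theory}. Section~\ref{S:discuss} discusses limitations, and auxiliary results are collected in the appendix.

\section{Empirical prior and honest prediction}
\label{S:review}

\subsection{The empirical Bayes interval}

Write $S_b$ for the support of $b \in \RR^p$, $\|\cdot\|$ for the Euclidean norm, and $R$ for the rank of $X$; throughout, $p \geq 2$ and $s\geq1$. By a {\em configuration} we mean a set $S$, possibly empty, such that $X_S$ has full column rank. The support $S^\star$ of the true vector $\beta^\star$ is assumed to be one. Let $P_S$ be the projection onto the span of $X_S$, let $\hat\beta_S(y)$ be the least squares estimator, and put $v_S = \tilde x_S^\top (X_S^\top X_S)^{-1}\tilde x_S$.

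\citet{mmw} center a conjugate prior for $\beta_S$ at $\hat\beta_S$ and raise the likelihood to a power $\alpha \in (0,1)$. With fixed positive hyperparameters $(a,c_0,\gamma)$, the resulting posterior for $S$ is
\begin{equation}
\label{eq:post}
\pi^n(S) \propto \tbinom{p}{|S|}^{-1} (c_0p^a)^{-|S|} \bigl(\tfrac{\gamma}{\alpha+\gamma}\bigr)^{|S|/2} \exp\bigl\{-\tfrac{\alpha}{2\sigma^2}\|(I-P_S)y\|^2\bigr\}.
\end{equation}
Fix $\zeta \in (0,\frac12)$ and let $z_{\zeta/2}$ be the upper $\zeta/2$ normal quantile. Given $S$, the prediction interval of \citet{mt} is $\tilde x_S^\top\hat\beta_S \pm z_{\zeta/2}\sigma\{1+v_S/(\alpha+\gamma)\}^{1/2}$.

\subsection{Honesty and oracle size}

A prediction interval $\mathcal I$ may depend on $(y,X,\tilde x)$ and on independent randomization. It is {\em honest} over a set $\B$ if $\prob_\beta(\tilde y \notin \mathcal I) \leq \zeta$ for all $\beta \in \B$, with $X$ and $\tilde x$ held fixed. The sets of interest are
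\[ \B(s) = \{b : |S_b| \leq s\} \quad\text{and}\quad \B_S(s) = \{b: |S_b \setminus S| \leq s\}, \]
and they satisfy $\B(s) \subseteq \B_S(s) \subseteq \B(s+|S|)$. A sequence of intervals has {\em oracle size} at $\beta^\star$ if its half-length $H$ satisfies $H \leq z_{\zeta/2}\sigma\{1+o_p(1)\}$ under $\beta^\star$. This is the size available to an oracle who knows $\beta^\star$. It is also the size available to one who knows only $S^\star$, when $v_{S^\star} \to 0$.

Suppose that configuration $S$ is fitted when the coefficient vector is $b$. Let $b^S$ be the vector obtained from $b$ by subtracting $(X_S^\top X_S)^{-1}X_S^\top Xb$ from its entries in $S$, and define
\[ r_S(b) = \sigma^{-1}Xb^S = \sigma^{-1}(I-P_S)Xb, \qquad B_S(b) = \tilde x^\top b^S. \]
Then $r_S(b)$ is the mean of the standardized residuals and $B_S(b)$ is the mean of the prediction error. Both are linear in $b$, and both vanish when $S_b \subseteq S$. The question is how large $B_S(b)$ can be before $r_S(b)$ becomes visible.

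\section{A checked empirical Bayes prediction interval}
\label{S:method}

\subsection{Second moments and tests}

Call a random vector {\em simple} if it takes finitely many values. The {\em energy} of a simple $\theta$ is
\[ \en(\theta) = \E \exp(\theta^\top\theta'), \]
where $\theta'$ is an independent copy. If $Q$ is the law of $\theta$ plus independent standard Gaussian noise and $Q_0$ is the law of the noise, then $\en(\theta) = \int (dQ/dQ_0)^2\,dQ_0$. By the Cauchy--Schwarz inequality, for any test function $\phi$,
\begin{equation}
\label{eq:cs}
\E_Q\phi \leq \{\en(\theta)\,\E_0\phi\}^{1/2} \quad\text{and}\quad d_{\rm TV}(Q,Q_0) \leq \tfrac12\{\en(\theta)-1\}^{1/2}.
\end{equation}
By Jensen's inequality,
\begin{equation}
\label{eq:jensen}
\en(c\theta) \leq \en(\theta)^{c^2}, \qquad 0 \leq c \leq 1.
\end{equation}
Let $\en_*(\Theta)$ be the infimum of the energy over simple random vectors with values in $\Theta$. By \eqref{eq:cs}, a test of level $\eta$ cannot have power above $\{\eta\,\en_*(\Theta)\}^{1/2}$ uniformly on $\Theta$. This is the usual second moment method \citep{is}. It has the following converse.

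\begin{thm}
\label{thm:test}
Observe $w \sim \nm_n(\theta,I)$. For every non-empty $\Theta \subseteq \RR^n$ and $\eta \in (0,1)$, there is a randomized test $\phi$ such that
\[ \E_0\phi \leq \eta \quad\text{and}\quad \sup_{\theta\in\Theta} \E_\theta(1-\phi) \leq \{\eta\,\en_*(\tfrac12\Theta)\}^{-1/2}. \]
\end{thm}

\begin{proof}
Write $\delta$ for the claimed bound. Take points $\theta_1,\ldots,\theta_k \in \Theta$ and probabilities $\pi_1,\ldots,\pi_k$, and form the Bayes factor for the halved means,
\[ L(w) = \sum_i \pi_i \exp(\theta_i^\top w/2 - \|\theta_i\|^2/8). \]
Since $L$ is convex, the set $K = \{L \leq 1/\eta\}$ is convex. Since $\E_0L=1$, we have $\prob_0(K^c) \leq \eta$ and $\E_0(L^2 1_K) \leq 1/\eta$. The function $g(\theta) = \prob_\theta(K)$ is log-concave by Pr\'ekopa's theorem; see Appendix~\ref{S:cited}. Expanding $L^2$ and completing the square gives
\begin{align*}
1/\eta & \geq \sum_{i,j}\pi_i\pi_j\, e^{\theta_i^\top\theta_j/4}\, g\Bigl(\frac{\theta_i+\theta_j}{2}\Bigr) \\
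& \geq \sum_{i,j}\pi_i g(\theta_i)^{1/2}\,\pi_j g(\theta_j)^{1/2}\, e^{\theta_i^\top\theta_j/4}
\geq \en_*(\tfrac12\Theta)\Bigl\{\sum_i \pi_i g(\theta_i)^{1/2}\Bigr\}^2.
\end{align*}
The last step applies the definition of $\en_*$ to the weights $\pi_i g(\theta_i)^{1/2}$, normalized. As $g \leq g^{1/2}$, the test $1_{K^c}$ has average type~II error $\sum_i\pi_i g(\theta_i) \leq \delta$.

The level-$\eta$ tests form a convex, weak-$*$ compact subset of $L^\infty(Q_0)$, on which each map $\phi \mapsto \E_\theta\phi$ is continuous. So their vectors of type~II errors at $\theta_1,\ldots,\theta_k$ form a compact convex set. If this set missed $(-\infty,\delta]^k$, a separating hyperplane would give probabilities $\pi_i$ that contradict the previous paragraph. Thus a suitable test exists for each finite subset of $\Theta$, and compactness gives one for all of $\Theta$.
\end{proof}

The factor 2 cannot be reduced below $\sqrt2$. For $\Theta = \{te_1,\ldots,te_n\}$, the minimal energy is $1+(e^{t^2}-1)/n$, whereas the detection boundary is $t^2 \sim 2\log n$ \citep{is}. Convexity of Bayes acceptance regions goes back to \citet{birnbaum}, and the statement is similar in spirit to the capacity criterion of \citet{bpp} for Markov chains. We do not know of an earlier version for Gaussian testing.

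\subsection{Construction}

For a configuration $S$, define
\begin{equation}
\label{eq:omega}
\omega_S(s) = \sup\bigl\{ \min |B_S(b)| : b \text{ simple with values in } \B_S(s),\ \en(r_S(b)) \leq e \bigr\},
\end{equation}
where the minimum is over the values of $b$. Restricting to non-random $b$ gives the classical two-point modulus. The modulus is non-decreasing in $s$ and may be infinite. Since $\B_S(s)$ is a cone, \eqref{eq:jensen} shows that, for simple $b \in \B_S(s)$ and $\Lambda \geq 1$,
\begin{equation}
\label{eq:scale}
\en(r_S(b)) \leq e^\Lambda \quad\Longrightarrow\quad \min|B_S(b)| \leq \Lambda^{1/2}\omega_S(s).
\end{equation}

Fix $\eta\in(0,1)$, and set $\Lambda = \log\{1/(\eta\zeta^2)\} > 1$ and
\[ t_S = (8\Lambda)^{1/2}\omega_S(s), \qquad \Theta_S = \{r_S(b)/\sqrt2 : b \in \B_S(s),\ |B_S(b)| > t_S\}. \]
Applying \eqref{eq:scale} to $b/\sqrt8$ shows that $\en_*(\frac12\Theta_S) \geq e^\Lambda$. So Theorem~\ref{thm:test}, used in the range of $I-P_S$, supplies a test $\phi_S$ with level $\eta$ and with type~II error at most $\zeta$ on $\Theta_S$. If $\Theta_S$ is empty, take $\phi_S = 0$. The interval $\hat{\mathcal I}$ is now defined in three steps.
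\begin{enumerate}
\item Draw $\xi \sim \nm_n(0,I)$ and put $y^\pm = y \pm \sigma\xi$. These two vectors are independent and distributed as $\nm_n(X\beta,2\sigma^2I)$.
\item Select a configuration $\hat S$ using $y^+$ only. The default is a mode of \eqref{eq:post}, with $(y^+,2\sigma^2)$ in place of $(y,\sigma^2)$, but any rule is allowed.
\item With $S = \hat S$, apply $\phi_S$ to $(I-P_S)y^-/(\sqrt2\sigma)$. If it rejects, report $\RR$. Otherwise report
\[ \tilde x_S^\top\hat\beta_S(y^-) \pm \ell_S, \qquad \ell_S = z_{\zeta/2}\sigma(1+2v_S)^{1/2} + t_S. \]
\end{enumerate}
The randomized split is a known device \citep{ry}, as is the use of a goodness-of-fit test to decide the size of a confidence set \citep{baraud,nvdg}. What Theorem~\ref{thm:test} adds is a test that is of optimal order for each $(X,\tilde x,S)$.

\section{Theoretical properties}
\label{S:theory}

\subsection{Uncertainty quantification}

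Our main result is non-asymptotic and places no condition on $X$ or $\tilde x$.

\begin{thm}
\label{thm:main}
Let $S$ be any configuration.
\begin{enumerate}
\item[{\rm (a)}] For every $\beta \in \RR^p$, $\prob_\beta\{\tilde y \notin \hat{\mathcal I},\ \beta \in \B_{\hat S}(s)\} \leq \zeta$. In particular, $\hat{\mathcal I}$ is honest over $\B(s)$. If $S_\beta \subseteq S$, then its half-length is $\ell_S$ with probability at least $(1-\eta)\prob_\beta(\hat S = S)$.
\item[{\rm (b)}] Let $\zeta+\eta < \frac12$. Suppose that an interval is honest over $\B_S(s)$ and that its half-length satisfies $\prob_\beta(H \leq \ell) \geq 1-\eta$ for some $\beta$ with $S_\beta \subseteq S$. Then $\ell \geq c_{\zeta,\eta}\,\ell_S$, where $c_{\zeta,\eta}>0$ depends only on $(\zeta,\eta)$.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), condition on $y^+$, write $S$ for the selected configuration, and suppose that $\beta \in \B_S(s)$. The prediction error $\tilde y - \tilde x_S^\top\hat\beta_S(y^-)$ is normal with mean $B_S(\beta)$ and variance $\sigma^2(1+2v_S)$. If $|B_S(\beta)| \leq t_S$, then its absolute value exceeds $\ell_S$ with probability at most $\zeta$. Otherwise the tested vector has its mean in $\Theta_S$. A miss then requires $\phi_S$ to accept, which has probability at most $\zeta$. Finally, if $S_\beta \subseteq S$, then $r_S(\beta) = 0$ and $\phi_S$ accepts with probability at least $1-\eta$.

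For (b), assume $\ell<\infty$ and put $\bar\omega = \max\{\omega_S(s), \sigma v_S^{1/2}\}$. Let $t=0$ or $0<t < \bar\omega$. There is a simple $d \in \B_S(s)$ with $|\tilde x^\top d| \geq t$ and $\en(Xd/\sigma) \leq e$. Indeed, we can take either $d = b^S$ with $b$ as in \eqref{eq:omega}, or the non-random vector supported on $S$ with $d_S = \sigma v_S^{-1/2}(X_S^\top X_S)^{-1}\tilde x_S$. For $c \in (0,1]$, let $Q$ be the marginal law of the data when the coefficient vector is $\beta + cd$, which lies in $\B_S(s)$. By \eqref{eq:cs} and \eqref{eq:jensen},
\[ d_{\rm TV}(Q,\prob_\beta) \leq \tfrac12(e^{c^2}-1)^{1/2} \leq \tfrac23c, \qquad Q(H > \ell) \leq \min\{\eta+\tfrac23c,\ (e\eta)^{1/2}\}. \]

Let $m(u) = \prob(|\sigma Z - u| > \ell)$ for a standard normal $Z$; this is increasing in $|u|$. Let $\hat\mu$ be the midpoint of the interval, or 0 if there is none. Since $\tilde y$ is independent of the data, honesty at $b$ implies
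\[ \E_b\, m(\hat\mu - \tilde x^\top b) \leq \zeta + \prob_b(H > \ell). \]
Consider the event $F = \{|\hat\mu - \tilde x^\top\beta| \leq ct/2\}$. The error $|\hat\mu - \tilde x^\top b|$ is at least $ct/2$ on $F^c$ when $b=\beta$, and on $F$ when $b = \beta+cd$. Also $\prob_\beta(F^c) + Q(F) \geq 1-\frac23c$. Add the inequality at $\beta$ to the average of those at $\beta+cd$, and let $t \uparrow \bar\omega$, to get
\begin{equation}
\label{eq:lower}
2m(0) + (1-\tfrac23c)\{m(c\bar\omega/2) - m(0)\} \leq 2\zeta + \eta + \min\{\eta+\tfrac23c,\ (e\eta)^{1/2}\}.
\end{equation}
Choose $c$, depending only on $(\zeta,\eta)$, such that $q = (2\zeta+2\eta+\frac23c)/(1-\frac23c) < 1$. Then $m(c\bar\omega/2) \leq q$, so $c\bar\omega/2 \leq \ell + \sigma\Phi^{-1}(q)$. Honesty at $\beta$ alone gives $m(0) \leq \zeta+\eta < \frac12$, so $\ell \geq \sigma/2$. Together these yield $\ell \gtrsim \sigma + \bar\omega \gtrsim \ell_S$.
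\end{proof}

With the constant rule $\hat S \equiv S$, the interval in (a) is honest over $\B_S(s)$. So $\ell_S$ is the optimal half-length for that class, up to a constant. With a data-driven $\hat S$, one interval reaches $\ell_{S^\star}$ at every $\beta^\star$ where selection succeeds. No competitor that is honest over $\B(s+|S^\star|)$ can do better in order, even if it is tailored to $\beta^\star$. For oracle size the constants disappear.

\begin{cor}
\label{cor:oracle}
Let $(p,s,X,\tilde x,\beta^\star)$ depend on $n$ in any way. There are intervals that are honest over $\B_{S^\star}(s)$ and have oracle size at $\beta^\star$ if and only if
\begin{equation}
\label{eq:iff}
v_{S^\star} \to 0 \quad\text{and}\quad \omega_{S^\star}(s)/\sigma \to 0.
\end{equation}
If \eqref{eq:iff} holds and $\prob_{\beta^\star}(\hat S = S^\star) \to 1$, then $\hat{\mathcal I}$ has oracle size at $\beta^\star$, provided that $\eta \to 0$ slowly enough.
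\end{cor}

\begin{proof}
Under \eqref{eq:iff}, choose $\eta \to 0$ with $\Lambda^{1/2}\omega_{S^\star}(s)/\sigma \to 0$. Then Theorem~\ref{thm:main}(a) proves the last claim, and $\hat S \equiv S^\star$ proves sufficiency. Conversely, oracle size gives sequences $\eta \to 0$ and $\ell/\sigma \to z_{\zeta/2}$ with $\prob_{\beta^\star}(H \leq \ell) \geq 1-\eta$. Then $m(0) \to \zeta$, and \eqref{eq:lower} with $c=1$ forces $m(\bar\omega/2) - m(0) \to 0$. Hence $\bar\omega/\sigma \to 0$.
\end{proof}

\subsection{Size of the modulus}

We begin with an upper bound in terms of the quantities used by \citet{mt}. Let $\lkappa(k)$ be the infimum of $n^{-1/2}\|Xb\|/\|b\|$ over non-zero $b \in \B(k)$. Let $\|\tilde x\|_{(k)}$ be the Euclidean norm of the $k$ entries of $\tilde x$ that are largest in magnitude.

\begin{prop}
\label{prop:upper}
If $k = s+|S|$ and $\lkappa(k) > 0$, then $v_S \leq \|\tilde x\|_{(k)}^2/\{n\lkappa^2(k)\}$ and, for a universal constant $C$,
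\[ \omega_S(s) \leq \frac{C\sigma\|\tilde x\|_{(k)}}{n^{1/2}\lkappa(k)}\min\bigl\{R^{1/4},\ (s\log p)^{1/2}\bigr\}. \]
\end{prop}

\begin{proof}
The bound on $v_S$ is immediate. For $b \in \B_S(s)$, the vector $b^S$ is $k$-sparse, so
\begin{equation}
\label{eq:bias}
|B_S(b)| \leq \frac{\sigma\|\tilde x\|_{(k)}}{n^{1/2}\lkappa(k)}\|r_S(b)\|.
\end{equation}
It remains to bound $\rho = \min\|\theta\|$ when $\theta = r_S(b)$ has energy at most $e$. First, $\theta$ lies in a space of dimension at most $R$, so
\[ e \geq \sum_{j \geq 0}\frac{\|\E\theta^{\otimes j}\|^2}{j!} \geq \frac{\|\E\theta\theta^\top\|_F^2}{2} \geq \frac{(\E\|\theta\|^2)^2}{2R} \geq \frac{\rho^4}{2R}. \]
Second, $\theta$ lies in a union of at most $p^s$ subspaces of dimension at most $s$. Using $\frac12$-nets, partition their unit spheres into at most $(5p)^s$ cells of diameter at most 1. If $\rho>0$, the directions of $\theta$ and $\theta'$ share a cell with probability at least $(5p)^{-s}$, and then $\theta^\top\theta' \geq \rho^2/2$. Therefore $\rho^2 \leq 2 + 2s\log(5p)$.
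\end{proof}

The second term in the minimum is essentially the out-of-sample rate in Theorem~2 of \citet{mt}. The first says that a design of low rank can do better, because it leaves fewer directions in which a lack of fit can hide. The next two theorems limit this gain. The first of them holds for every $\tilde x$ and is expressed through a convex program,
\[ \Omega(\rho) = \max\{\tilde x^\top d : \|Xd\| \leq \sigma,\ \|d\|_1 \leq \sigma\rho\, n^{-1/2}\}. \]
Its proof shows that a dense vector in this set, with $\rho$ a small multiple of $s^{3/4}$, cannot be told apart from a mixture of $s$-sparse vectors. The mixture is built by repeated halving, a device familiar from discrepancy theory and kernel thinning \citep{dm}.

\begin{thm}
\label{thm:l1}
There is a universal $c>0$ such that, for every $X$ with columns of norm at most $n^{1/2}$, and every $\tilde x$, $S$, and $s$,
\[ \sigma v_S^{1/2} + \omega_S(s) \geq c\,\Omega(s^{3/4}). \]
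\end{thm}

\begin{proof}
Write $\omega = \omega_S(s)$, and let $d^*$ attain $\Omega(s^{3/4})$. Then $\|r_S(d^*)\| \leq 1$ and $B_S(d^*) \geq \Omega(s^{3/4}) - \sigma v_S^{1/2}$, so it is enough to prove $B_S(d^*) \lesssim \omega$. Call the vectors $f = \pm\sigma n^{-1/2}e_j$ atoms. Each has $\|r_S(f)\| \leq 1$, and hence $|B_S(f)| \leq \omega$. We may therefore assume $0 < \omega < \infty$. The linear map $Tb = (r_S(b)/\sqrt2,\ B_S(b)/\omega)$ satisfies $\|Tf\| \leq 2$ for each atom.

Put $d = c_1d^*$ for a small universal $c_1 \in (0,1]$, and $t = n^{1/2}\|d\|_1/\sigma \leq c_1s^{3/4}$. We claim that there is a simple $b \in \B(s)$ such that $Tb$ and $Td$, each with standard Gaussian noise added, have laws within total variation distance $0.05$.

For large $L$, the vector $d$ is arbitrarily close to $t$ times an average of $2^Ls$ atoms, with repetitions allowed. Given $t$ times an average of $2k$ atoms, where $k \geq s$, pair the atoms as $(f_i,f_i')$. Keep $f_i$ if $\epsilon_i = 1$ and $f_i'$ if $\epsilon_i = -1$, and take $t$ times the average of those kept. The image under $T$ changes by
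\[ \theta = \frac{t}{2k}\sum_{i=1}^k\epsilon_iT(f_i - f_i'). \]
By the signing theorem in Appendix~\ref{S:cited}, the signs can be drawn so that $\E e^{u^\top\theta} \leq e^{\tau\|u\|^2/2}$ for all $u$, with $\tau = 160t^2/k^2$. Let $G$ be an independent standard Gaussian vector on the span of the $k$ summands. Using this bound twice,
\[ \en(\theta) \leq \E e^{\tau\|\theta\|^2/2} = \E e^{\tau^{1/2}G^\top\theta} \leq \E e^{\tau^2\|G\|^2/2} \leq (1-\tau^2)^{-k/2}. \]
For small $c_1$, \eqref{eq:cs} shows that this step, conditionally on the earlier ones, costs $O(t^2k^{-3/2})$ in total variation. The sum over $k = s,2s,4s,\ldots$ is $O(c_1^2)$, which proves the claim.

Suppose now that $B_S(d) \geq 13\omega$. Comparing the last coordinates gives
\[ \prob\{B_S(b) \geq 9\omega\} \geq \Phi(2) - 0.05 - \Phi(-2) > 0.9. \]
Take the test $\phi_S$ with $\zeta=\eta=0.05$, for which $t_S < 9\omega$. Its power against the mixture over $b$ is at least $0.9 \times 0.95$. By the claim and \eqref{eq:cs}, that power is at most $(0.05e)^{1/2} + 0.05 < 0.5$. This contradiction shows that $c_1B_S(d^*) < 13\omega$.
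\end{proof}

For a Gaussian $\tilde x$ we can also find the correct logarithmic factor. The prior used below penalizes the size of the residual mean. Its sub-Gaussian property follows from the Fourier argument that \citet{ban} used for lattices. We also use the density-restoring partition of \citet{gpw}; compare the spread families of \citet{alwz}.

\begin{thm}
\label{thm:sharp}
For each $\eps>0$ there are $c_\eps, p_\eps > 0$ with the following property. Let $s \geq 2$ and $p \geq \max\{s^3,p_\eps\}$, let $X$ be any design with columns of norm at most $n^{1/2}$, and let $S$ be a configuration with $|S| \leq p/2$. If $\tilde x \sim \nm_p(0,I)$ then, with probability at least $1-\eps$,
\[ \omega_S(s) \geq c_\eps\,\sigma\,(s\log p)^{3/4}\,n^{-1/2}. \]
\end{thm}

\begin{proof}
It suffices to obtain probability $1-10\eps$ for $\eps \leq \frac12$. Put $h = \lfloor s/2\rfloor$ and $q = \lfloor p/s\rfloor$, so that $h \leq q^{1/2}$ and $\log q \asymp \log p$. All $o(1)$ terms below are uniform as $p \to \infty$. Define
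\[ \lambda^2 = \frac{h\log q}{16}, \qquad \mu^2 = \frac{\log q}{16}, \qquad \nu^2 = \frac{\lambda\sigma^2}{2hn}, \]
and take $p$ large enough that $\lambda \geq 2$.

{\em Step 1: a prior with bounded energy.} Choose $h$ disjoint blocks of $q$ indices outside $S$. Under $\pi_0$, draw $J_i$ and $J_i'$ uniformly from block $i$, all independently, and set
\[ b = \nu\sum_{i=1}^h(e_{J_i} - e_{J_i'}) \in \B(s), \qquad \theta = r_S(b). \]
The summands are independent and centered, so $\E_{\pi_0}\|\theta\|^2 \leq 2h\nu^2n/\sigma^2 = \lambda$. Let $M(u) = \E_{\pi_0}e^{-u\|\theta\|^2/2}$, and let $\pi$ have density $e^{-\lambda\|\theta\|^2/2}/M(\lambda)$ with respect to $\pi_0$. Jensen's inequality gives $M(\lambda) \geq e^{-\lambda^2/2}$, and hence
\begin{equation}
\label{eq:dom}
\pi \leq q^{h/32}\pi_0.
\end{equation}
Under $\pi_0$, the vector $\theta$ is a difference of two iid vectors, so its characteristic function $\chi$ is non-negative. With $G \sim \nm_n(0,I)$, it follows that, for every $u\in\RR^n$,
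\[ \E_{\pi_0}e^{-\lambda\|\theta-u\|^2/2} = \E\{\chi(\lambda^{1/2}G)\cos(\lambda^{1/2}G^\top u)\} \leq M(\lambda). \]
Completing the square gives $\E_\pi e^{u^\top\theta} \leq e^{\|u\|^2/(2\lambda)}$. So, for independent draws from $\pi$,
\begin{equation}
\label{eq:gibbs}
\E e^{2\theta^\top\theta'} \leq \E_\pi e^{2\|\theta\|^2/\lambda} = \frac{M(\lambda - 4/\lambda)}{M(\lambda)} \leq M(\lambda)^{-4/\lambda^2} \leq e^2,
\end{equation}
where the second inequality is Jensen's.

{\em Step 2: a spread subset of the support.} Let $J = \{J_1,\ldots,J_h\}$. We partition the finite sample space, starting with $\mathcal R$ equal to all of it. While $\pi(\mathcal R) \geq q^{-h/32}$, choose an inclusion-maximal set $D$, possibly empty, such that
\[ \pi(D \subseteq J \mid \mathcal R) \geq q^{-3|D|/4}. \]
On the piece $\mathcal R \cap \{D \subseteq J\}$ define $A = \{J_i : J_i \neq J_i'\} \setminus D$, and remove this piece from $\mathcal R$. On whatever remains at the end, define $A = \varnothing$. Note that $b_j = \nu$ for $j \in A$.

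By \eqref{eq:dom}, each chosen $D$ satisfies $q^{-3|D|/4} \leq q^{h/16-|D|}$, so $|D| \leq h/4$. Again by \eqref{eq:dom}, the $\pi$-probability that $J_i = J_i'$ for at least $h/2$ values of $i$ is at most $q^{h/32}2^hq^{-h/2} = o(1)$. Therefore $\pi(|A| \geq h/4) = 1-o(1)$.

Maximality of $D$ implies that any fixed set $D'$ is contained in $A$ with conditional probability at most $q^{-3|D'|/4}$ on each piece. The same bound then holds unconditionally. For $x \geq 1$ we have $x^{|A \cap A'|} = \sum_{D' \subseteq A'}(x-1)^{|D'|}1\{D' \subseteq A\}$. Taking $x = e^{2\mu^2} = q^{1/8}$, and $A'$ an independent copy of $A$, yields
\begin{equation}
\label{eq:spread}
\E e^{2\mu^2|A \cap A'|} \leq (1+q^{1/8-3/4})^h \leq \exp(q^{-1/8}) = 1+o(1).
\end{equation}

{\em Step 3: tilting towards $\tilde x$.} If $Y$ is normal with mean $m>0$ and any variance, then
\begin{equation}
\label{eq:anti}
\prob(|Y| < \eps m) \leq \eps, \qquad \eps \leq \tfrac12,
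\end{equation}
because a normal density at distance $m/2$ or more from its mean is at most $2/\{m(2\pi e)^{1/2}\}$. Put $t = \eps\mu\nu h/4$ and
\[ W = \exp\Bigl(\mu\sum_{j \in A}\tilde x_j - \tfrac12\mu^2|A|\Bigr)\,1\{|B_S(b)| \geq t\}. \]
Define $N_1 = \E_\pi W$ and $N_2 = \E_{\pi\otimes\pi}(WW'e^{\theta^\top\theta'})$, which are functions of $\tilde x$. The exponential factor in $W$ shifts the mean of $\tilde x$ to $\mu1_A$. Under this shift $B_S(b)$ is normal with mean $\mu\nu|A|$, since $A$ is disjoint from $S$. So \eqref{eq:anti} gives $\E N_1 \geq 1-\eps-o(1)$.

Dropping the indicators gives $\E_{\tilde x}(WW') \leq e^{\mu^2|A \cap A'|}$. Hence $\E N_1^2 \leq 1+o(1)$ by \eqref{eq:spread}, and so $\E(N_1-1)^2 \leq 2\eps+o(1)$. Also $\E N_2 \leq e+o(1)$, by \eqref{eq:gibbs}, \eqref{eq:spread}, and the Cauchy--Schwarz inequality. For large $p$, Markov's inequality now shows that $N_1 \geq \frac12$ and $N_2 \leq 3/\eps$ with probability at least $1-10\eps$.

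For such $\tilde x$, draw $b$ from the probability measure $W\pi/N_1$. Then $|B_S(b)| \geq t$ and $\en(r_S(b)) = N_2/N_1^2 \leq 12/\eps$. By \eqref{eq:scale}, $\omega_S(s) \geq t\{\log(12/\eps)\}^{-1/2}$. Finally, $t \asymp \eps\sigma(h\log q)^{3/4}n^{-1/2}$.
\end{proof}

For comparison, here is the corresponding bound for an iid Gaussian design. It is a conditional version of calculations in \citet{itv} and \citet{caiguo}.

\begin{prop}
\label{prop:iid}
Let $X$ and $\tilde x$ have iid standard normal entries. Let $p \geq s^3$, fix $S$ with $|S| \leq \min\{n,p/2\}$, and put $\Delta = n^{-1/2}s\log p$. For each $\eps>0$ there is $c_\eps>0$ such that, for large $n$ and $p$, $\omega_S(s) \geq c_\eps\sigma\min\{\Delta,\Delta^{1/2}\}$ with probability at least $1-\eps$.
\end{prop}

\begin{proof}
The set $U = \{j \notin S : \tilde x_j \geq \frac12(\log p)^{1/2}\}$ has at least $p^{3/4}$ elements with probability tending to 1. Condition on such an $\tilde x$ and on $X_S$. Let $A$ be a uniform $s$-subset of $U$, and put $b = \sigma\nu1_A$ with $n\nu^2 = \min\{(\log p)/24,\ n^{1/2}/s\}$.

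Given $A$ and an independent copy $A'$, the vectors $r_S(b)$ and $r_S(b')$ consist, in a suitable basis, of $n-|S|$ iid centered normal pairs. These have variances $u = \nu^2s \leq n^{-1/2}$ and covariance $w = \nu^2|A \cap A'| \leq u$. So, for $n \geq 25$,
\[ \E_X e^{r_S(b)^\top r_S(b')} = \{(1-w)^2-u^2\}^{-(n-|S|)/2} \leq e^{n(2w+u^2)} \leq e\,p^{|A \cap A'|/12}. \]
As in \eqref{eq:spread}, the average over $(A,A')$ is at most $e(1+sp^{1/12-3/4})^s \leq e^2$.

For fixed $A$, the bias $B_S(b)$ is normal with mean at least $m = \frac12\sigma\nu s(\log p)^{1/2}$. Apply \eqref{eq:anti} and Markov's inequality. With probability at least $1-3\eps$ over $X$, at least half of the sets $A$ have $|B_S(b)| \geq \eps m$, and $\en(r_S(b)) \leq e^2/\eps$. Conditioning $A$ on those sets multiplies the energy by at most 4. Since $m \asymp \sigma\min\{\Delta,\Delta^{1/2}\}$, the result follows from \eqref{eq:scale} after rescaling $\eps$.
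\end{proof}

\subsection{Choice of design}

In this subsection $n \to \infty$, and $\tilde x \sim \nm_p(0,I)$ is independent of $(X,z)$. Honesty is required over $\B(2s)$ for every value of $(X,\tilde x)$. The probability in the definition of oracle size is taken over all sources of randomness. The vector $\beta^\star$ is non-random, with $|S^\star| \leq s$. We construct $\hat{\mathcal I}$ with budget $2s$, with $\eta\to0$ slowly, and with $\hat S$ the posterior mode over $|S| \leq s$ for a fixed $a \geq 10$. The beta-min condition is
\begin{equation}
\label{eq:betamin}
\min_{j \in S^\star}|\beta_j^\star| \geq M\sigma(n^{-1}\log p)^{1/2},
\end{equation}
where $M$ is a sufficiently large constant depending on the hyperparameters.

\begin{cor}
\label{cor:design}
In this setting, let $s \geq 2$ and $p \geq n^2$.
\begin{enumerate}
\item[{\rm (a)}] If some non-random designs with columns of norm at most $n^{1/2}$ admit honest intervals of oracle size at $\beta^\star$, then $s\log p = o(n^{2/3})$. Conversely, if $s\log p = o(n^{2/3})$, then there are designs with entries $\pm1$ for which $\hat{\mathcal I}$ is honest and has oracle size at every $\beta^\star$ satisfying \eqref{eq:betamin}.
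\item[{\rm (b)}] If $X$ has iid standard normal entries, then $s\log p = o(n^{1/2})$ is necessary for honest intervals of oracle size at $\beta^\star$. Under \eqref{eq:betamin}, it is sufficient for $\hat{\mathcal I}$ to have oracle size.
\end{enumerate}
If $p \geq n^2$ is weakened to $p \geq 2n$, then $s = o(n^{2/3})$ is still necessary in {\rm (a)}.
\end{cor}

\begin{proof}
For necessity, first note that oracle size implies that $v_{S^\star}$ and $\omega_{S^\star}(s)/\sigma$ vanish in probability. Otherwise, by Markov's inequality, we could pick values of $(X,\tilde x)$ along a subsequence at which \eqref{eq:iff} fails and the interval has oracle size conditionally. This contradicts Corollary~\ref{cor:oracle}, because $\B_{S^\star}(s) \subseteq \B(2s)$.

Now apply Theorem~\ref{thm:sharp} or Proposition~\ref{prop:iid} with $s' = \min\{s,\lfloor p^{1/3}\rfloor\}$. We get $s'\log p = o(n^{2/3})$ in (a) and $s'\log p = o(n^{1/2})$ in (b). As $p^{1/3} \geq n^{2/3}$, it follows that $s' = s$ for large $n$.

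If only $p \geq 2n$, let $d$ be the projection of $\tilde x$ onto the kernel of $X$. Then $\tilde x^\top d = \|d\|^2$ and $\|d\|_1 \leq p^{1/2}\|d\|$, while $\|d\|^2 \geq p/4$ with probability tending to 1. On that event $\Omega(\rho) \geq \frac12\sigma\rho n^{-1/2}$, and Theorem~\ref{thm:l1} gives $s^{3/4} = o(n^{1/2})$.

For sufficiency in (a), Appendix~\ref{S:cited} provides a sign matrix $G$, with $N = O(s\log p) = o(n)$ rows, such that $\|Gb\|^2 \geq N\|b\|^2/2$ on $\B(3s)$. Form $X$ by repeating each row of $G$ at least $\lfloor n/N\rfloor$ times. Then $R \leq N$ and $\lkappa(3s) \geq \frac12$. With probability tending to 1, $\max_j|\tilde x_j| \leq 2(\log p)^{1/2}$. On that event Proposition~\ref{prop:upper} gives, uniformly over $|S| \leq s$,
\[ v_S \lesssim n^{-1}s\log p \quad\text{and}\quad \omega_S(2s) \lesssim \sigma(s\log p)^{3/4}n^{-1/2}. \]
In (b), $\lkappa(3s) \geq \frac12$ with probability tending to 1, and the same proposition gives $\omega_S(2s) \lesssim \sigma n^{-1/2}s\log p$. In both cases $\hat S$ is consistent by Proposition~\ref{prop:select} below, and Theorem~\ref{thm:main}(a) completes the proof.
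\end{proof}

For the replicated design, the abstract test $\phi_S$ can be replaced by the classical lack-of-fit test. Let $P$ be the projection onto the span of $X$. The statistic $\|(P-P_S)y^-\|^2/(2\sigma^2)$ is chi-square with $R-|S|$ degrees of freedom and non-centrality $\|r_S(\beta)\|^2/2$. Reject when it exceeds $R-|S|+(2R/\eta)^{1/2}$. By Chebyshev's inequality, this test has level $\eta$, and it has power at least $1-\zeta$ once $\|r_S(\beta)\| \geq C_\zeta(R/\eta)^{1/4}$. Substituting this value in \eqref{eq:bias} gives an explicit replacement for $t_S$, which attains the same threshold.

\section{Discussion}
\label{S:discuss}

Selection consistency makes a posterior prediction interval short, but honesty also requires evidence that no important bias has been overlooked. We have shown that the modulus \eqref{eq:omega} measures the cost of that evidence for every design. One consequence is that replication can help. For $p\geq n^2$ and a standard Gaussian new covariate, concentrating the sample on about $s\log p$ distinct covariate settings extends the range of honest, oracle-size prediction from $s\log p = o(n^{1/2})$ to $s\log p = o(n^{2/3})$.

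The results have three limitations. First, the test in Theorem~\ref{thm:test} comes from a compactness argument, and we make no claim that it or $\omega_S(s)$ can be computed efficiently for a general design. Second, the data-driven interval is guaranteed to be short only when $\hat S$ contains the true support, and it is uninformative when the check fails. It is honest over $\B(s)$, while the matching lower bound uses $\B_{S^\star}(s)$; this difference does not affect the thresholds in Corollary~\ref{cor:design}. Third, $\sigma$ is known, as in the theory of \citet{mt}. An extension to unknown variance, and the best factor in Theorem~\ref{thm:test}, which lies between $\sqrt2$ and 2, are left open.

\appendix

\section{Technical details}

\subsection{Results used from the literature}
\label{S:cited}

\begin{itemize}
\item {\em Log-concavity} \citep{prekopa}. Marginals of log-concave functions are log-concave. In particular, for a convex set $K$, the map $\theta \mapsto \int_K e^{-\|w-\theta\|^2/2}\,dw$ is log-concave.
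\item {\em Signing} \citep{bdgl}. For any vectors $v_1,\ldots,v_k$ of Euclidean norm at most 1, there are random signs $\epsilon_i$, generally dependent, such that $\E\exp(u^\top\sum_i\epsilon_iv_i) \leq \exp(20\|u\|^2)$ for all $u$.
\item {\em Restricted isometry} \citep{bddw}. There are universal $C,c>0$ with the following property. If $N \geq Ck\log p$ and $G$ is an $N \times p$ matrix of iid uniform signs or iid standard normals then, with probability at least $1-2e^{-cN}$, $\|Gb\|^2 \geq N\|b\|^2/2$ for all $b \in \B(k)$.
\end{itemize}

\subsection{Selection consistency}

The following is a standard result, of the same type as Proposition~4 in \citet{mt}. We prove the version needed here.

\begin{prop}
\label{prop:select}
Let $p \to \infty$, $|S^\star| \leq s < p/2$, and $\lkappa(2s) \geq \frac12$. Let $\hat S$ maximize \eqref{eq:post}, computed from $(y^+,2\sigma^2)$, over $|S| \leq s$, with $a \geq 10$. If \eqref{eq:betamin} holds with $M$ large enough, then $\prob_{\beta^\star}(\hat S = S^\star) \to 1$, uniformly in $\beta^\star$.
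\end{prop}

\begin{proof}
Write $y^+/(\sqrt2\sigma) = \theta+w$ with $w \sim \nm_n(0,I)$. The mode minimizes $\|(I-P_S)(\theta+w)\|^2 + {\rm pen}(|S|)$. For large $p$, the increments of the penalty lie between $18\log p$ and $C\log p$, where $C$ depends on the hyperparameters.

For $S \neq S^\star$, put $U = S \cup S^\star$, $f = |S \setminus S^\star|$, $m = |S^\star \setminus S|$, and $j = f+m$. The variables $\|(P_U-P_S)w\|^2$ and $\|(P_U-P_{S^\star})w\|^2$ are chi-square with at most $j$ degrees of freedom. Each exceeds $8j\log p$ with probability at most $2^{j/2}p^{-2j}$. There are at most $p^j$ sets $S$ for each $j$, so with probability tending to 1 none of these variables exceeds its bound. Also,
\[ \|(P_U-P_S)\theta\|^2 = \|(I-P_S)\theta\|^2 \geq \tfrac18M^2m\log p. \]
Using $\|u+v\|^2 \geq \frac12\|u\|^2-\|v\|^2$, the criterion at $S$ therefore exceeds that at $S^\star$ by at least
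\[ \{M^2m/16 - 16(f+m) + 18f - Cm\}\log p. \]
This is positive if $M^2 > 16(C+16)$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Alweiss et~al.(2021)]{alwz} Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. {\em Ann. of Math.}, 194:795--815.

\bibitem[Armstrong et~al.(2020)]{akk} Armstrong, T.~B., Koles\'ar, M., and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

\bibitem[Banaszczyk(1993)]{ban} Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. {\em Math. Ann.}, 296:625--635.

\bibitem[Bansal et~al.(2019)]{bdgl} Bansal, N., Dadush, D., Garg, S., and Lovett, S. (2019). The Gram--Schmidt walk: a cure for the Banaszczyk blues. {\em Theory Comput.}, 15(21):1--27.

\bibitem[Baraniuk et~al.(2008)]{bddw} Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. {\em Constr. Approx.}, 28:253--263.

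\bibitem[Baraud(2004)]{baraud} Baraud, Y. (2004). Confidence balls in Gaussian regression. {\em Ann. Statist.}, 32:528--551.

\bibitem[Benjamini et~al.(1995)]{bpp} Benjamini, I., Pemantle, R., and Peres, Y. (1995). Martin capacity for Markov chains. {\em Ann. Probab.}, 23:1332--1346.

\bibitem[Birnbaum(1955)]{birnbaum} Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. {\em Ann. Math. Statist.}, 26:21--36.

\bibitem[Cai and Guo(2017)]{caiguo} Cai, T.~T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. {\em Ann. Statist.}, 45:615--646.

\bibitem[Cai and Low(2004)]{cailow} Cai, T.~T. and Low, M.~G. (2004). An adaptation theory for nonparametric confidence intervals. {\em Ann. Statist.}, 32:1805--1840.

\bibitem[Dwivedi and Mackey(2024)]{dm} Dwivedi, R. and Mackey, L. (2024). Kernel thinning. {\em J. Mach. Learn. Res.}, 25.

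\bibitem[G\"o\"os et~al.(2017)]{gpw} G\"o\"os, M., Pitassi, T., and Watson, T. (2017). Query-to-communication lifting for BPP. In {\em Proc. 58th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Ingster and Suslina(2003)]{is} Ingster, Yu.~I. and Suslina, I.~A. (2003). {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Ingster et~al.(2010)]{itv} Ingster, Yu.~I., Tsybakov, A.~B., and Verzelen, N. (2010). Detection boundary in sparse regression. {\em Electron. J. Stat.}, 4:1476--1526.

\bibitem[Leeb and P\"otscher(2005)]{lp} Leeb, H. and P\"otscher, B.~M. (2005). Model selection and inference: facts and fiction. {\em Econometric Theory}, 21:21--59.

\bibitem[Lei et~al.(2018)]{lei} Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R.~J., and Wasserman, L. (2018). Distribution-free predictive inference for regression. {\em J. Amer. Statist. Assoc.}, 113:1094--1111.

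\bibitem[Low(1997)]{low} Low, M.~G. (1997). On nonparametric confidence intervals. {\em Ann. Statist.}, 25:2547--2554.

\bibitem[Martin et~al.(2017)]{mmw} Martin, R., Mess, R., and Walker, S.~G. (2017). Empirical Bayes posterior concentration in sparse high-dimensional linear models. {\em Bernoulli}, 23:1822--1847.

\bibitem[Martin and Tang(2019)]{mt} Martin, R. and Tang, Y. (2019). Empirical priors for prediction in sparse high-dimensional linear regression. arXiv:1903.00961.

\bibitem[Nickl and van~de Geer(2013)]{nvdg} Nickl, R. and van~de Geer, S. (2013). Confidence sets in sparse regression. {\em Ann. Statist.}, 41:2852--2876.

\bibitem[Pr\'ekopa(1973)]{prekopa} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\em Acta Sci. Math. (Szeged)}, 34:335--343.

\bibitem[Rasines and Young(2023)]{ry} Rasines, D.~G. and Young, G.~A. (2023). Splitting strategies for post-selection inference. {\em Biometrika}, 110:597--614.

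\bibitem[Xie and Huang(2026)]{xh} Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

\end{thebibliography}

\end{document}
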